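# The Exact Cost Exponent of Physics-Enhanced Residual Learning on Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Physics-Enhanced Residual Learning (PERL) predicts the next state of a system by adding a learned residual to a known physics model. Its theory assumes that the residual has a small Lipschitz constant $L$ and treats the inputs as given, so lowering $L$ improves only constants. In trajectory prediction, however, the system produces its own inputs. We ask what a small $L$ is worth in that setting.

**Methodology:** We consider passive linear physics and a residual strong enough to excite two modes. We prove that the worst-case numbers of network parameters, online corrections and training samples needed for accuracy $\varepsilon$ are all $\varepsilon^{-D+o(1)}$. The exponent $D$ is the smaller of two explicit numbers: the Kaplan–Yorke dimension of the singular values of the physics model, each increased by $L$, and the position of their first gap of width at least $2L$. The upper bound rests on a new entropy inequality for a contraction plus a linear map.

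**Implications:** Lipschitz constant reduction lowers the exponent of all three costs, and it can do so discontinuously. The result also gives the exact supremum of the box dimensions of invariant sets that an $L$-Lipschitz residual can create. The Kaplan–Yorke upper bound extends to nonlinear physics and requires no differentiability of the residual.

## 1 Introduction

PERL was introduced for vehicle trajectory prediction by Long et al. (2025). Liang et al. (2025) then proposed a theoretical foundation for it. They assume that the residual has a smaller Lipschitz constant than the ground truth, and they study three resulting advantages: fewer parameters, faster convergence and fewer samples. In their bounds, the Lipschitz constant enters as a multiplicative factor.

This happens because the inputs range over a fixed domain or come from a fixed distribution. Along a trajectory, each input is the previous output, and a residual too weak to overcome the physical damping cannot take the system everywhere. We therefore ask: *how much of the state space can an unknown $L$-Lipschitz residual make the system visit, and what does it cost to learn the residual there?* Four lines of earlier work bear on this question.

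### 1.1 Parameter size

ReLU networks of bounded depth approximate Lipschitz functions of $d$ variables with about $\varepsilon^{-d}$ parameters (Yarotsky, 2018). The ambient dimension can be replaced by the box dimension of the data (Nakada and Imaizumi, 2020). In such results the low dimension is a hypothesis. We compute its worst-case value from the physics model and $L$.

### 1.2 Convergence rate

Covering numbers control nearest-neighbor prediction along arbitrary sequences (Kulkarni and Posner, 1995). Popovich (2026) relates the cost of prediction by recurrence to the pointwise dimension of a given system. These results do not say which dimensions are compatible with a given physics model.

### 1.3 Error bound

Recent work gives sample savings for kernel residual learning (Laitinen Imanov et al., 2026), and minimax rates for regression assisted by a black-box predictor (Zhou, 2026) or an imperfect differential equation (Doumèche, 2026). In these regression models the target function does not determine the input distribution.

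### 1.4 Dimension of invariant sets

Volume contraction bounds the dimension of an invariant set by a formula of the type proposed by Kaplan and Yorke (1979); see Douady and Oesterlé (1980) and Hunt (1996). This method needs differentiability, a limitation discussed by Zelik (2022). Its finite-scale estimates depend on the modulus of continuity of the derivative, so they are not uniform over a Lipschitz ball.

A second classical bound comes from a spectral gap of width $2L$ (Miklavčič, 1991; Romanov, 1994). In the other direction, Turaev and Zelik (2003) used homoclinic bifurcations to obtain lower bounds of the correct order for damped wave equations.

In summary, this paper proves a Kaplan–Yorke bound that holds uniformly over all $L$-Lipschitz residuals. It shows that the smaller of this bound and the gap bound is exactly sharp, with no loss in the exponent. It then identifies this number as the exponent of all three learning costs. To our knowledge these results are new.

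Section 2 gives the model and two assumptions. Section 3 states the results, Section 4 evaluates them for car following, and Section 5 concludes. The proofs are in the appendices.

## 2 Methodology Review

**Table 1: Notation list**

| Symbol | Meaning |
|---|---|
| $\Omega$ | Closed Euclidean unit ball of $\mathbb R^d$, $d\ge2$ |
| $A$; $a_1\ge\dots\ge a_d$ | Physics matrix; its singular values |
| $r$; $L$ | Residual; bound on its Lipschitz constant, $L>0$ |
| $N(\varepsilon)$ | Largest number of $\varepsilon$-separated states on one trajectory |
| $P(\varepsilon),\,M(\varepsilon),\,n(\varepsilon)$ | Required parameters, corrections and samples |
| $K,\,m,\,D$ | Kaplan–Yorke dimension, gap index and their minimum |
| $Z$; $h$; $I$ | Independent standard Gaussian vector; differential entropy; mutual information |

The ground truth is $g(s)=As+r(s)$, where $A$ is known and $r:\mathbb R^d\to\mathbb R^d$ is an unknown $L$-Lipschitz map. An **$L$-trajectory** is an infinite sequence in $\Omega$ with $s_{t+1}=g(s_t)$ for some such $r$. By Kirszbraun's extension theorem, a sequence in $\Omega$ is an $L$-trajectory exactly when the vectors $r_t=s_{t+1}-As_t$ satisfy

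$$|r_t-r_{t'}|\le L|s_t-s_{t'}|\qquad\text{for all }t,t'. \tag{1}$$

Points are $\varepsilon$-separated if their mutual distances are at least $\varepsilon$. The number $N(\varepsilon)$ is a maximum over all $L$-trajectories. Constants $c,C>0$ may depend on $d$, the physics model, $L$ and other fixed choices, but never on $r$ or $\varepsilon$.

Define the concave function $\varphi(x)=\int_0^x\log(a_{\lceil u\rceil}+L)\,du$ on $[0,d]$, and set

$$K=\max\{x\in[0,d]:\varphi(x)\ge0\},\qquad m=\min\big(\{i<d:a_i-a_{i+1}\ge2L\}\cup\{d\}\big),$$

$$\boxed{D=\min\{K,m\}.}$$

### 2.1 Passive physics

**Assumption 1.** The matrix $A$ is normal and $a_1\le1$.

The physics then consists of orthogonal modes that are damped or conserved. In a suitable orthonormal basis, $A=U\Lambda$ with $\Lambda=\operatorname{diag}(a_i)$. Here $U$ commutes with $\Lambda$ and is block diagonal, with blocks $\pm1$ and planar rotations.

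### 2.2 Two excitable modes

**Assumption 2.** $a_2+L>1$.

The two assumptions give $\varphi(2)>0$ and $a_1-a_2<L$, so $D\ge2$.

If instead $a_1+L<1$, then $g$ is a strict contraction and $N(\varepsilon)=O(\log(1/\varepsilon))$. We do not determine the exponent in the remaining range $1-a_1\le L\le1-a_2$. This range is a single value when $a_1=a_2$, for instance when a least damped eigenvalue is nonreal.

## 3 Theoretical Proof of the Exponent

We first determine $N(\varepsilon)$ and then derive the three learning costs from it.

### 3.1 The number of distinguishable states

A Lipschitz residual need not be close to linear at the scale of interest, so we cannot follow small ellipsoids as volume contraction does. We follow information instead. For a finitely supported random vector $Y$, put

$$J(Y)=I(Y;Y+Z)=h(Y+Z)-h(Z).$$

**Theorem 1.** *Let $X$ be finitely supported in $\mathbb R^d$, and let $G$ be a $1$-Lipschitz map from its support to $\mathbb R^d$. For every $d\times d$ matrix $B$ with singular values $c_1,\dots,c_d$,*

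$$J(G(X)+BX)\le J(X)+\sum_{i=1}^d\log(1+c_i).$$

The case $B=0$ is the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024). The added term cannot be improved: take $G$ to be the identity and $B$ positive semidefinite, and let $X$ approximate a Gaussian of large variance. The proof is in Appendix A.

Call $E\subset\Omega$ **reachable** if $E\subset g(E)\cup\{s_0\}$ for some point $s_0$. Trajectories are reachable, including their transients, and so are invariant sets. The next two theorems are proved in Appendices B and C.

**Theorem 2.** *Let $A$ be any matrix with $a_1+L>1$, and let $0<\varepsilon\le1$. For every $L$-Lipschitz residual, a reachable set contains at most $C\varepsilon^{-K}$ points that are $\varepsilon$-separated. Under Assumption 1, it also contains at most $C\varepsilon^{-m}$ such points.*

**Theorem 3.** *Under Assumptions 1 and 2, for every $x<D$ there are $L_0<L$ and $c>0$ with the following properties.*

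1. *For every small $\varepsilon$ there is a periodic $L_0$-trajectory in $\frac12\Omega$, of even period at least $c\varepsilon^{-x}$, whose states in one period are $\varepsilon$-separated.*
2. *Some $L_0$-Lipschitz residual has a compact invariant set $E=g(E)$ of lower box dimension at least $x$.*

A dilation moves any compact invariant set into $\Omega$ without changing $A$ or $L$. The two theorems therefore give the following.

**Corollary 1.** *Under Assumptions 1 and 2, $N(\varepsilon)=\varepsilon^{-D+o(1)}$ as $\varepsilon\to0$. Moreover, $D$ is the supremum of the upper, and also of the lower, box dimensions of compact invariant sets over all $L$-Lipschitz residuals.*

The Kaplan–Yorke bound does not require linear physics. The following extension is proved in Appendix D.

**Theorem 4.** *Let $g=f^{\rm Phy}+r$, where $f^{\rm Phy}$ is $C^1$ and $r$ is $L$-Lipschitz. Suppose that the singular values of the Jacobian of $f^{\rm Phy}$ are bounded on $\Omega$ by $a_1\ge\dots\ge a_d$, with $a_1+L>1$. For every $x>K$ and $0<\varepsilon\le1$, a reachable set contains at most $C\varepsilon^{-x}$ points that are $\varepsilon$-separated.*

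#### 3.1.1 Example

In PERL the physics model acts on a projection of the state. Let $A$ be the orthogonal projection onto $k$ coordinates, where $2\le k<d$. Then

$$D=\begin{cases}k,&0<L\le\frac12,\\[2pt] \min\Big\{d,\ k\,\dfrac{\log(1+1/L)}{\log(1/L)}\Big\},&\frac12<L<1,\\[6pt] d,&L\ge1.\end{cases}$$

When $d\ge2k$, the exponent jumps from $k$ to $k\log_23$ as $L$ passes $\frac12$. By Theorem 4, for every $L<1$ the middle expression also bounds the exponent of any $1$-Lipschitz $C^1$ physics model that depends on only $k$ coordinates.

### 3.2 The number of parameters

Fix $H\ge\lceil\log_2d\rceil+2$, and consider feedforward ReLU networks with at most $H$ hidden layers. Let $P(\varepsilon)$ be the least $W$ such that every $L$-trajectory admits a network $\hat r$ with at most $W$ nonzero weights and biases and

$$|As_t+\hat r(s_t)-s_{t+1}|\le\varepsilon\qquad\text{for all }t.$$

**Proposition 1.** *Under Assumptions 1 and 2, $P(\varepsilon)=\varepsilon^{-D+o(1)}$.*

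### 3.3 Convergence rate

We measure convergence by prediction errors rather than by gradient steps. An online predictor sees $s_0,\dots,s_t$ and predicts $s_{t+1}$. A **correction** is a step at which its error exceeds $\varepsilon$. Let $M(\varepsilon)$ be the least bound on the total number of corrections that one predictor can guarantee on every $L$-trajectory.

**Proposition 2.** *Under Assumptions 1 and 2, $M(\varepsilon)=\varepsilon^{-D+o(1)}$.*

### 3.4 Error bound

Let $\mathcal D$ be an unknown distribution on the states of an unknown $L$-trajectory. A learner receives independent pairs $(s,g(s))$ with $s\sim\mathcal D$ and returns $\hat g$. Let $n(\varepsilon)$ be the least sample size at which some learner always achieves $\mathbb E|\hat g(s)-g(s)|^2\le\varepsilon^2$. The expectation is over the sample and a fresh $s\sim\mathcal D$.

**Proposition 3.** *Under Assumptions 1 and 2, $n(\varepsilon)=\varepsilon^{-D+o(1)}$.*

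The three propositions are proved in Appendix E.

#### 3.4.1 Example

Without a physics model, one knows only that $g$ is $L_g$-Lipschitz, where $L_g=a_1+L>1$. This is the case $A=0$ with constant $L_g$, for which the exponent is $d$. The physics hypothesis thus lowers the exponent from $d$ to $D$.

The upper bounds in Appendix E remain valid, with different constants, if one learns $g$ directly. The saving in the exponent therefore comes from the system being close to the physics model, whether or not the learner subtracts that model.

## 4 Application to Car Following

### 4.1 Model

Consider $d$ vehicles on a ring road, and let $s$ collect their speed deviations. At each step, every driver moves halfway toward the speed of the vehicle ahead:

$$(As)_i=\tfrac12(s_i+s_{i-1}).$$

This matrix is circulant, hence normal, and $a_i=\cos(\pi\lfloor i/2\rfloor/d)$. The values below are evaluations of the formula for $D$, not simulations.

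### 4.2 Results

For six vehicles, Assumption 2 holds when $L>1-\sqrt3/2\approx0.134$.

**Table 2: Exponents for six vehicles**

| $L$ | 0.15 | 0.20 | 0.25 | 0.30 | 0.40 | 0.50 |
|---|---|---|---|---|---|---|
| $m$ | 3 | 5 | 5 | 6 | 6 | 6 |
| $K$ | 3.40 | 3.87 | 4.54 | 5.10 | 5.65 | 6 |
| $D$ | 3 | 3.87 | 4.54 | 5.10 | 5.65 | 6 |

At $L=(\sqrt3-1)/4$, the exponent jumps from $3$ to about $3.69$.

For fixed $L$ and large $d$ there is no gap of width $2L$. The ratio $D/d$ then tends to the largest $\kappa\in[0,1]$ with

$$\int_0^\kappa\log\big(\cos(\pi u/2)+L\big)\,du\ge0.$$

Taylor expansion gives $\kappa\sim\sqrt{24L}/\pi$ as $L\to0$. On a long ring, dividing a small $L$ by four therefore roughly halves the exponent.

## 5 Conclusion

For passive linear physics with two excitable modes, one number governs the three advantages of PERL on trajectories:

- **Parameters.** Bounded-depth ReLU networks need $\varepsilon^{-D+o(1)}$ parameters.
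- **Convergence.** An optimal online predictor needs $\varepsilon^{-D+o(1)}$ corrections.
- **Samples.** An optimal learner needs $\varepsilon^{-D+o(1)}$ observed transitions.

These are worst-case statements for noiseless, fully observed systems, and the extremal trajectories need not be attracting. Three problems remain open. The first is the range $1-a_1\le L\le1-a_2$. The second is the exact exponent for nonnormal or nonlinear physics, where we prove only an upper bound. The third is the effect of process noise and external inputs.

## Appendix A: Proof of Theorem 1

Part (a) of the following lemma is due to Aishwarya and Li (2024), who use the dimension-doubling device found in Alexander (1985). Part (b) is a form of the identity of Guo et al. (2005). We include a proof of both.

**Lemma 1.** *Let $Y,Y'$ be random vectors on one finite probability space, possibly of different dimensions.*

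*(a) If $|Y'(\omega)-Y'(\omega')|\le|Y(\omega)-Y(\omega')|$ for all $\omega,\omega'$, then $J(Y')\le J(Y)$.*

*(b) Stretching $Y$ by a factor $\lambda\ge1$ in one direction increases $J$ by at most $\log\lambda$.*

*Proof.* Let $Y_t$ move smoothly, and let $p_t$ be the density of $W=Y_t+Z$. This is a finite Gaussian mixture, so we may differentiate its entropy and integrate by parts. Since $\nabla\log p_t(W)=\mathbb E[Y_t\mid W]-W$,

$$\frac{d}{dt}J(Y_t)=-\mathbb E\langle\dot Y_t,\nabla\log p_t(W)\rangle=\mathbb E\big\langle\dot Y_t,\;Y_t-\mathbb E[Y_t\mid W]\big\rangle. \tag{2}$$

Let $\omega,\omega'$ be conditionally independent draws from the posterior given $W$. Then (2) equals

$$\tfrac12\,\mathbb E\big\langle\dot Y_t(\omega)-\dot Y_t(\omega'),\,Y_t(\omega)-Y_t(\omega')\big\rangle .$$

Along $Y_t=(Y\cos t,Y'\sin t)$, $0\le t\le\pi/2$, all distances are nonincreasing, so this expression is nonpositive. Zero coordinates do not affect $J$, and (a) follows.

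For (b), multiply one coordinate by $e^t$. Then (2) is the minimum mean squared error for estimating the stretched coordinate from $W$. It is at most $1$, the error of using the noisy coordinate itself. Integrate up to $t=\log\lambda$. ∎

*Proof of Theorem 1.* Orthogonal changes of the input and output coordinates reduce the claim to $B=\operatorname{diag}(c_i)$ with $0\le c_1\le\dots\le c_d$. Define

$$W_\tau=\big(\sqrt\tau\,X,\ \sqrt{1-\tau}\,G(X)\big),\qquad \tau_i=\frac{c_i+1}{c_i+2},$$

$$\ell_i=\sqrt{c_i(c_i+2)}\,\big(\tau_iX_i+(1-\tau_i)G_i(X)\big).$$

Put $J_i(\tau)=J(W_\tau,\ell_i,\dots,\ell_d)$ and $J_{d+1}(\tau)=J(W_\tau)$. Since $G$ is $1$-Lipschitz, Lemma 1(a) shows that each $J_i$ is nondecreasing on $[0,1]$.

For real $x,y$ and $c\ge0$,

$$(y+cx)^2+\frac{c}{c+2}(x-y)^2=y^2+\frac{c}{c+2}\big((c+1)x+y\big)^2.$$

Apply this to the differences of $X_i$ and $G_i(X)$ between two outcomes, and sum over $i$. The distances of $G(X)+BX$ are then at most those of $(W_0,\ell_1,\dots,\ell_d)$. Hence $J(G(X)+BX)\le J_1(0)$.

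Next, $\ell_i=\sqrt{c_i(c_i+2)}\,\langle W_{\tau_i},v_i\rangle$ for the unit vector $v_i=(\sqrt{\tau_i}\,e_i,\sqrt{1-\tau_i}\,e_i)$. Appending $\ell_i$ to $(W_{\tau_i},\ell_{i+1},\dots,\ell_d)$ therefore produces the same distances as stretching that vector along $v_i$ by $\sqrt{1+c_i(c_i+2)}=1+c_i$. By Lemma 1,

$$J_i(\tau_i)\le J_{i+1}(\tau_i)+\log(1+c_i).$$

Now increase $\tau$ from $0$ to $1$, removing $\ell_i$ when $\tau=\tau_i$. Since $\tau_1\le\dots\le\tau_d$, we obtain $J_1(0)\le J_{d+1}(1)+\sum_i\log(1+c_i)$. Finally, $J_{d+1}(1)=J(X)$. ∎

## Appendix B: Proof of Theorem 2

**The bound with $K$.** The case $K=d$ follows by comparing volumes. Otherwise put $k=\lfloor K\rfloor\ge1$ and $b=a_{k+1}+L$. Maximality of $K$ gives $\varphi(K)=0$ and $b<1$. Hence

$$\sum_{i\le k}\log\frac{a_i+L}{b}=K\log\frac1b.$$

By the singular value decomposition, $A=A_0+A_1$, where $\|A_0\|\le a_{k+1}$ and $A_1$ has singular values $(a_i-a_{k+1})_+$. The map $A_0+r$ is $b$-Lipschitz. For $\gamma>0$, apply Theorem 1 to the vector $\gamma bX$, the matrix $A_1/b$ and the map $G(z)=\gamma(A_0+r)(z/(\gamma b))$. This gives

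$$J(\gamma g(X))\le J(\gamma bX)+K\log(1/b). \tag{3}$$

For a reachable set $E$, let $\mathcal N(\gamma)=\sup e^{J(\gamma X)}$, taken over finitely supported $X$ in $E$. The standard bound $J(Y)\le\frac12\mathbb E|Y|^2$ gives $\mathcal N(\gamma)\le e^{\gamma^2/2}$.

By choosing preimages, we can write any such $X$ as a mixture. With some probability $p$ it equals $g(X')$, where $X'$ is finitely supported in $E$, and otherwise it equals $s_0$. Revealing which case occurs gives

$$J(\gamma X)\le-p\log p-(1-p)\log(1-p)+pJ(\gamma g(X'))\le\log\big(1+e^{J(\gamma g(X'))}\big).$$

Together with (3), this yields

$$\mathcal N(\gamma)\le1+b^{-K}\mathcal N(b\gamma). \tag{4}$$

Iterating until the argument is at most $1$ gives $\mathcal N(\gamma)\le C\gamma^K$ for $\gamma\ge1$.

Let $X$ be uniform on $N$ points of $E$ that are $\varepsilon$-separated. A sum of standard Gaussian densities with $1$-separated centers is bounded by a constant depending only on $d$. The density of $X/\varepsilon+Z$ is therefore at most $C/N$, so $J(X/\varepsilon)\ge\log N-C$. It follows that $N\le C\varepsilon^{-K}$.

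**The bound with $m$.** This is the classical cone argument in discrete time. We may assume $m<d$. Put $\rho=(a_m+a_{m+1})/2\in(0,1)$, so that $|\rho-a_i|\ge L$ for all $i$. The quadratic form $V(z)=\sum_i(\rho-a_i)z_i^2$ is invariant under $U$.

For two states, let $z=s-s'$ and $y=U^{-1}(g(s)-g(s'))$. Then $|y-\Lambda z|\le L|z|$. Summing the identity

$$(y_i-a_iz_i)^2=\frac{\rho-a_i}{\rho}(y_i^2-\rho^2z_i^2)+\frac{a_i}{\rho}(y_i-\rho z_i)^2+(\rho-a_i)^2z_i^2$$

gives $V(g(s)-g(s'))\le\rho^2V(s-s')$.

Choose $j=O(1+\log(1/\varepsilon))$ with $4\rho^{2j}\le L\varepsilon^2/2$. All but at most $j$ points of $E$ lie in $g^j(E)$. If $z$ is the difference of two such points, then

$$L|z|^2-(1+L)\sum_{i\le m}z_i^2\le V(z)\le4\rho^{2j}\le L\varepsilon^2/2.$$

Thus $\varepsilon$-separated points of $E\cap g^j(E)$ have $c\varepsilon$-separated projections in the unit ball of $\mathbb R^m$. The total count is at most $C\varepsilon^{-m}+j\le C'\varepsilon^{-m}$. ∎

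## Appendix C: Proof of Theorem 3

The construction draws on two known ideas. Small oscillations can create large horseshoes (Newhouse, 1978; Buzzi et al., 2018), and modes not separated by a gap can be rotated into one another (Eden et al., 2011). We first build a time-periodic system. We then make it autonomous by attaching it to a periodic orbit that serves as a clock.

It suffices to fix a noninteger $k+\theta<D$, with $k\ge1$ an integer and $0<\theta<1$, and to reach every exponent $x<k+\theta$.

**Step 1: multipliers.** We have $k+1\le m$, and concavity gives $\varphi(k+\theta)>0$. Choose $L'\in(0,L)$ such that

$$a_2+L'>1,\qquad a_i-a_{i+1}<2L'\ \ (i\le k),\qquad(a_{k+1}+L')^\theta\prod_{i\le k}(a_i+L')>1.$$

Put $\delta=(L-L')/4$. By rounding its rotation angles, we may assume that $U$ has finite order. This changes $A$ by at most $\delta$ in norm, which we account for in Step 5.

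Choose $\beta_{k+1}\in(0,1)$ within $L'$ of $a_{k+1}$ such that $\beta_{k+1}^\theta\prod_{i\le k}(a_i+L')>1$. If $a_{k+1}+L'<1$, take that number. Otherwise take a number slightly below $1$.

Since all $a_i\le1$, the intermediate value theorem gives $\ell\in(0,L')$ such that the numbers $\beta_i=a_i+\ell$, $i\le k$, satisfy

$$\Pi:=\beta_1\cdots\beta_k=\beta_{k+1}^{-\theta}.$$

In particular, $\Pi>1$ and $\Pi\beta_{k+1}<1$.

**Step 2: a scalar recurrence.** Work on the first $k+1$ coordinates. Call a bi-Lipschitz map $\Phi$ of $\mathbb R^{k+1}$ *admissible* if $\Phi-\Lambda$ is $(L'+\delta)$-Lipschitz. The matrix $\Theta=\operatorname{diag}(\beta_i)$ is admissible. So is

$$S(\xi)=\Theta\xi+\psi(\xi_1)e_{k+1}$$

for every $\delta$-Lipschitz function $\psi$.

For $i\le k$, the number $a_{i+1}+L'$ is within $L'$ of both $a_i$ and $a_{i+1}$. On coordinates $i,i+1$, replace the block of $\Theta$ by this number times a rotation through $\pi/(2\nu)$. For a large integer $\nu$ the resulting matrix is admissible. Its $\nu$-th power swaps the two coordinates, up to an invertible diagonal factor. A product of some number $T_0$ of admissible matrices therefore has the form

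$$\Gamma\xi=(\alpha_1\xi_2,\dots,\alpha_k\xi_{k+1},\alpha_{k+1}\xi_1),\qquad\alpha_i\ne0.$$

Consider $\Gamma\circ S\circ\Theta^{T-1}$, a composition of $\tau=T+T_0$ admissible maps. Write its $n$-th state as

$$(w_1y_n,\dots,w_ky_{n+k-1},\,w_{k+1}y_{n-1}),$$

where $w_1=1$, $w_{i+1}=w_i/(\alpha_i\beta_{i+1}^T)$ for $i<k$, and $w_{k+1}=\alpha_{k+1}\beta_1^T$. Substitution shows that these vectors form an orbit exactly when

$$y_{n+k}=\mu y_{n-1}+F(y_n), \tag{5}$$

where

$$\mu=\alpha_1\cdots\alpha_{k+1}(\Pi\beta_{k+1})^T,\qquad F(y)=\alpha_1\cdots\alpha_k(\beta_2\cdots\beta_k)^T\psi(\beta_1^{T-1}y).$$

This is a generalized Hénon recurrence (Baier and Klein, 1990). By choosing $\psi$, we can make $F$ any function with Lipschitz constant at most $Q=\delta|\alpha_1\cdots\alpha_k|\Pi^T/\beta_1$.

Put $p=\lfloor Q/8\rfloor$, $q=8p$ and $R=(q+1)/|\mu|$. As $T\to\infty$, we have $\mu\to0$, $\log p=T\log\Pi+O(1)$ and $\log R=(T/\theta)\log\Pi+O(1)$. Hence

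$$x_T:=\frac{k\log p}{\log(q+1)}+\frac{\log p}{\log R}\longrightarrow k+\theta.$$

Fix a large $T$ such that $x_T>x$, $p\ge2$, $|\mu|\le1$, $2\pi/\tau\le\delta$, and $\tau$ is an even multiple of the order of $U$.

**Step 3: separated solutions.** For $0\le j<p$, let $I_j=[j/p-2/q,\;j/p+2/q]$, and set $F(y)=qy-8j$ on $I_j$. On each interval $F$ rises from $-2$ to $2$, and consecutive intervals are $4/q$ apart. Thus $F$ extends to a $q$-Lipschitz sawtooth.

Given symbols $(j_n)\in\{0,\dots,p-1\}^{\mathbb Z}$, the map

$$(y_n)\mapsto\big((8j_n+y_{n+k}-\mu y_{n-1})/q\big)$$

is a strict contraction of the unit ball of $\ell^\infty(\mathbb Z)$ into itself. Its fixed point has $y_n\in I_{j_n}$ and therefore solves (5). By uniqueness, periodic symbols give a periodic solution.

Let $\Delta_n$ be the absolute difference of two such solutions, and suppose that $\Delta_n<\varepsilon$ for $-1\le n\le k-1$. From (5),

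$$\Delta_{n+k}\le q\Delta_n+\Delta_{n-1},\qquad\Delta_{n-1}\le(\Delta_{n+k}+q\Delta_n)/|\mu|.$$

Induction gives $\Delta_n<(q+1)^{\lfloor n/k\rfloor}\varepsilon$ for $n\ge0$, and $\Delta_{-n}<R^{n-1}\varepsilon$ for $n\ge1$. Set

$$u=\Big\lfloor\frac{\log(4/(q\varepsilon))}{\log(q+1)}\Big\rfloor,\qquad v=\Big\lfloor\frac{\log(4/(q\varepsilon))}{\log R}\Big\rfloor.$$

Then $\Delta_n<4/q$ for $-v\le n<ku$, so the two symbol sequences agree on this window.

Choose a de Bruijn sequence of order $ku+v$. It has period $p^{ku+v}$, and each word of length $ku+v$ occurs once per period (de Bruijn, 1946). Comparing the corresponding solution with its shifts shows that the vectors $(y_{n-1},\dots,y_{n+k-1})$ in one period are $\varepsilon$-separated. Their number is $p^{ku+v}\ge c\varepsilon^{-x_T}$.

Now insert the intermediate admissible steps. We obtain a sequence $\xi_{t+1}=\Phi_{t\bmod\tau}(\xi_t)$ of period $\tau p^{ku+v}$. The maps $\Phi_0,\dots,\Phi_{\tau-1}$ are fixed and bi-Lipschitz. Hence $|\xi_t|\le C$, and $|\xi_t-\xi_{t'}|\ge c\varepsilon$ for distinct $t\equiv t'\pmod\tau$ in one period.

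**Step 4: the clock.** At least two indices satisfy $a_i+L'>1$. Among them, choose one rotation block or two scalar blocks of $U$. They span an invariant plane $E_0$ on which $\|A-U\|<L'$.

The powers of $U|_{E_0}$ form a finite group. Choose $e\in E_0$ fixed by no nonidentity element of this group, and scale it so that its images are $4$-separated. Let $\zeta_t\in E_0$ be the unit vector at angle $2\pi t/\tau$, and put

$$z_t=U^t(e+\zeta_t),\qquad\chi_t=z_{t+1}-Uz_t=U^{t+1}(\zeta_{t+1}-\zeta_t).$$

If $U^t=U^{t'}$ on $E_0$, then $|z_t-z_{t'}|=|\zeta_t-\zeta_{t'}|$ and $|\chi_t-\chi_{t'}|\le\delta|\zeta_t-\zeta_{t'}|$. Otherwise $|z_t-z_{t'}|\ge2$ and $|\chi_t-\chi_{t'}|\le2\delta$.

Thus $(z_t)$ has period $\tau$ and takes $\tau$ distinct values. Since $z_{t+1}-Az_t=\chi_t+(U-A)z_t$, it satisfies (1) with constant $L'+\delta$.

**Step 5: assembly.** Regard $\xi_t$ as a vector in $\mathbb R^d$, and set $s_t=z_t+\eta U^t\xi_t$. Since $U$ commutes with $\Lambda$,

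$$s_{t+1}-As_t=(z_{t+1}-Az_t)+\eta U^{t+1}(\xi_{t+1}-\Lambda\xi_t).$$

If $t\equiv t'\pmod\tau$, the clock terms cancel and $U^t=U^{t'}$. Admissibility gives (1) with constant $L'+\delta$, and distinct such states in one period are $c\eta\varepsilon$-separated.

If $t\not\equiv t'\pmod\tau$, then $|z_t-z_{t'}|\ge c_0>0$, while the added terms are $O(\eta)$ uniformly in $\varepsilon$. For a small fixed $\eta$, we therefore get $|s_t-s_{t'}|\ge c_0/2$ and (1) with constant $L'+2\delta$.

Restoring the original $A$ raises the constant to at most $L_0=L'+3\delta<L$. A fixed dilation puts the sequence in $\frac12\Omega$ and preserves (1). Rescaling $\varepsilon$ by a constant proves part 1.

For part 2, let $E$ consist of the states obtained from all symbol sequences. The solutions of (5) with values in $\bigcup_jI_j$ form a shift-invariant set that is compact in the product topology. Hence $E$ is compact. The Lipschitz estimates above apply to any two of its points, so Kirszbraun's theorem gives a single residual with $g(E)=E$. This set contains the separated orbits for every small $\varepsilon$, so its lower box dimension is at least $x$. ∎

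## Appendix D: Proof of Theorem 4

We may assume $K<d$. Choose $\eta>0$ so small that the Kaplan–Yorke dimension $K'$ for the constant $L+\eta$ is less than $\min\{x,d\}$. This is possible because $\varphi<0$ to the right of $K$. Put $b=a_{\lfloor K'\rfloor+1}+L+\eta<1$.

Choose $\rho>0$ such that the Jacobian of $f^{\rm Phy}$ varies by at most $\eta$ between points of $\Omega$ at distance at most $2\rho$. Let $X$ be finitely supported in $\Omega$, and let $O=X+\rho V$ with $V$ independent and uniform in the unit ball.

Given $O$, the vector $X$ lies in a convex subset of $\Omega$ of diameter at most $2\rho$. On that set, $g$ is a linear map with singular values at most $a_i$ plus an $(L+\eta)$-Lipschitz map. The derivation of (3) uses only upper bounds on singular values, so it applies conditionally on $O$. With $W=\gamma bX+Z$, the chain rule gives

$$\begin{aligned}J(\gamma g(X))&\le I(X;O)+I(X;\gamma g(X)+Z\mid O)\\&\le I(X;O)+I(X;W\mid O)+K'\log(1/b)\\&=J(\gamma bX)+I(X;O\mid W)+K'\log(1/b).\end{aligned}$$

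Subtracting $W/(\gamma b)$ from $O$ and then dropping the conditioning shows that

$$I(X;O\mid W)=h(O\mid W)-h(\rho V)\le h\big(\rho V-Z/(\gamma b)\big)-h(\rho V).$$

The right side does not depend on $X$ or $r$. It tends to zero as $\gamma\to\infty$ by dominated convergence, since the densities are uniformly bounded, have uniform Gaussian tails and converge almost everywhere.

For $\gamma$ above a fixed threshold, the mixture argument leading to (4) now gives $\mathcal N(\gamma)\le1+b^{-x}\mathcal N(b\gamma)$. Iterate down to that threshold and conclude as in Appendix B. ∎

## Appendix E: Proofs of Propositions 1–3

The three lower bounds use the same family of trajectories.

**Lemma 2.** *Under Assumptions 1 and 2, for $x<D$ and small $\varepsilon$ there are $q\ge c\varepsilon^{-x}$ and points $u_i,v_i$, $1\le i\le q$, with the following property. For every $\sigma\in\{\pm1\}^q$, the periodic repetition of*

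$$u_1,\ v_1+2\varepsilon\sigma_1e_1,\ \dots,\ u_q,\ v_q+2\varepsilon\sigma_qe_1$$

*is an $L$-trajectory.*

*Proof.* Apply Theorem 3 with separation $(8+4L)\varepsilon/(L-L_0)$, and label the states alternately $u_i,v_i$. The perturbation moves each state by at most $2\varepsilon$ and each residual by at most $4\varepsilon$. Two distinct states originally at distance $\Delta$ satisfy $L_0\Delta+8\varepsilon\le L(\Delta-4\varepsilon)$. This gives (1), and the states remain in $\Omega$ for small $\varepsilon$. ∎

In each lower bound below, we let $x$ increase to $D$ at the end. The upper bounds use $N(\varepsilon)\le C\varepsilon^{-D}$ from Theorem 2.

**Proof of Proposition 1.** Following Yarotsky (2018), interpolate $r$ linearly on the standard triangulation of a cubic grid of mesh $\ell=\varepsilon/(L\sqrt d)$. The error is at most $\varepsilon$. The nodal functions are shifted and rescaled copies of

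$$\big(1-\max_i(z_i)_+-\max_i(-z_i)_+\big)_+,$$

which needs $\lceil\log_2d\rceil+2$ hidden layers and $O(d)$ parameters. Only nodes within $\sqrt d\,\ell$ of the trajectory are needed, and there are at most $CN(\ell)$ of them. Hence $P(\varepsilon)\le C\varepsilon^{-D}$.

Conversely, an $\varepsilon$-accurate network for a trajectory of Lemma 2 satisfies

$$\operatorname{sign}\langle\hat r(u_i)+Au_i-v_i,e_1\rangle=\sigma_i.$$

Networks with $W=P(\varepsilon)$ parameters thus realize all $2^q$ sign patterns relative to fixed thresholds.

After deleting unused units, there are at most $e^{CW\log W}$ architectures. A ReLU architecture with $W$ parameters and $H$ hidden layers has pseudodimension $O(HW\log W)$ (Bartlett et al., 2019). Sauer's lemma gives

$$2^q\le e^{CW\log W}(q+1)^{CW\log W},$$

so $W\ge q^{1-o(1)}$. ∎

**Proof of Proposition 2.** Store $(s_t,r_t)$ after the first step and after every correction. Predict $As_t$ plus the residual of the nearest stored state. A further correction can occur only if all stored states are farther than $\varepsilon/L$ from $s_t$. The stored states are therefore $\varepsilon/L$-separated, and $M(\varepsilon)\le N(\varepsilon/L)$.

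Conversely, choose the signs in Lemma 2 independently and uniformly. At the first visit to $u_i$, the history is independent of $\sigma_i$, and the two possible next states are $4\varepsilon$ apart. Any predictor needs a correction there with probability at least $\frac12$. Hence $M(\varepsilon)\ge q/2$. ∎

**Proof of Proposition 3.** Use the residual of the nearest of the $n$ sampled states, and let $\Delta$ be its distance from the test state. The prediction error is at most $L\Delta$.

For $0<u\le1$, partition the trajectory into at most $N(u)$ cells of diameter at most $2u$. If their probabilities are $p_j$, then

$$\Pr(\Delta>2u)\le\sum_jp_j(1-p_j)^n\le Cu^{-D}/n.$$

Take $u_0=\varepsilon/(4L)$. Since $D\ge2$,

$$\mathbb E\Delta^2=8\int_0^1u\Pr(\Delta>2u)\,du\le4u_0^2+\frac Cn\,u_0^{2-D}\log\frac1{u_0}.$$

Thus $n(\varepsilon)\le C\varepsilon^{-D}\log(1/\varepsilon)$.

Conversely, take uniform random signs in Lemma 2, and let $\mathcal D$ be uniform on the $2q$ states of one period. Each sampled transition depends on exactly one sign. With probability at least $\frac12(1-n/q)$, the test state is some $u_i$ whose sign enters no sampled transition. Conditionally on this event, the mean squared error is at least $4\varepsilon^2$.

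For $n<q/2$, the average risk therefore exceeds $\varepsilon^2$. Hence $n(\varepsilon)\ge q/2$. ∎
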